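# A Sharp Heteroskedasticity Threshold for Generalized Cross-Validation in Varying Coefficient Models with Bounded Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the kernel least squares estimator of a smooth varying coefficient model with bounded data and a nonnegative, compactly supported kernel $K$ that peaks at the origin. The bandwidth is chosen by generalized cross-validation or AIC from a range that starts at $c\log n/n$. We prove that the estimator is strongly uniformly consistent if a leverage-weighted mean of the error variance is less than $2K(0)/\{2K(0)-\int K^2\}$ times its ordinary mean, and inconsistent if it is greater. In the second case the selected bandwidth falls to the lower end of the range. For $c$ above an explicit critical value, we find the exact almost sure limit of the error there. For $c$ below that value, the estimator fails to exist at some point.

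## 1 Introduction

Let $(Y_i,X_i,Z_i)$, $i\ge1$, be i.i.d. copies of $(Y,X,Z)\in\mathbb R\times\mathbb R^p\times\mathbb R^d$ that follow the varying coefficient model of Hastie and Tibshirani (1993),
$$Y=X^\top\beta(Z)+\varepsilon,\qquad E[X\varepsilon\mid Z]=0.\tag{1.1}$$
The error variance may depend on $(X,Z)$, as it does when the coefficients are random. Li et al. (2002) estimate $\beta$ by
$$\hat\beta_h(z)=\Big\{\sum_{i=1}^nX_iX_i^\top K\Big(\frac{z-Z_i}{h^{1/d}}\Big)\Big\}^{-1}\sum_{i=1}^nX_iY_iK\Big(\frac{z-Z_i}{h^{1/d}}\Big).\tag{1.2}$$
Fix a compact cube $I\subset\mathbb R^d$ of volume $|I|>0$, and write $\|g\|_I=\sup_{z\in I}|g(z)|$. We set $\|\hat\beta_h-\beta\|_I=\infty$ if the matrix in (1.2) is singular at some $z\in I$.

Escanciano and Jacho-Chávez (2009, Theorem 2) state that for bounded data, every $c>0$ and $b_n\downarrow0$,
$$\sup_{c\log n/n\le h\le b_n}\|\hat\beta_h-\beta\|_I\to0\quad\text{almost surely (a.s.).}\tag{1.3}$$
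Their argument, based on Einmahl and Mason (2005), needs a lower endpoint $a_n$ with $na_n/\log n\to\infty$. They use the result to justify data-driven bandwidths, and following Andrews (1995) they list generalized cross-validation (GCV) among these. The endpoint would matter little if selectors stayed away from it. We show that GCV can be drawn to it, and we locate the threshold at which this happens.

Write the fitted values as $\hat Y_i=X_i^\top\hat\beta_h(Z_i)=\sum_jH_{ij}Y_j$, using the Moore–Penrose inverse if necessary. When $K(0)>0$, all least squares solutions give the same $\hat Y_i$. With $N=\#\{i\le n:Z_i\in I\}$, let $\hat h_n$ minimize
$$G_n(h)=\Big\{\frac1N\sum_{Z_i\in I}(Y_i-\hat Y_i)^2\Big\}\;\Xi_N\Big(\frac1N\sum_{Z_i\in I}H_{ii}\Big).\tag{1.4}$$
GCV (Craven and Wahba, 1979) has $\Xi_N(u)=(1-u)^{-2}$, and AIC has $\Xi_N(u)=e^{2u}$. The corrected AIC of Hurvich et al. (1998) has $\Xi_N(u)=\exp\{2(u+1/N)/(1-u-2/N)\}$. Put $M(z)=E[XX^\top\mid Z=z]$ and
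$$\sigma^2=E[\varepsilon^2\mid Z\in I],\qquad\tau=\int_IE[\varepsilon^2X^\top M(z)^{-1}X\mid Z=z]\,dz,\qquad\rho=\frac{\tau}{p|I|\sigma^2}.$$
Thus $\rho$ compares a leverage-weighted mean of the error variance with its ordinary mean. It equals one under homoskedasticity.

In this paper we assume bounded data, a nonnegative compactly supported kernel, and the regularity conditions of Section 2. Suppose that $K$ peaks at the origin, and let $\rho^*=2K(0)/\{2K(0)-\int K^2\}$. For each of the three criteria, minimized over the range in (1.3), we prove that a.s.
$$\|\hat\beta_{\hat h_n}-\beta\|_I\to\begin{cases}0&\text{if }\rho<\rho^*,\\ L(c)\in(0,\infty)&\text{if }\rho>\rho^*\text{ and }c>c_*,\\ \infty&\text{if }\rho>\rho^*\text{ and }c<c_*.\end{cases}\tag{1.5}$$
The constants $c_*$ and $L(c)$ are given in (3.1)–(3.2). For $c>c_*$, $L(c)$ is also the limit of the supremum in (1.3), and (1.3) fails for every $c$. Moreover, these selectors are consistent in all such models whose conditional variance varies by a factor of at most $r$ if and only if $r\le\rho^*$.

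The threshold is low. It equals $2$ for the uniform kernel and $2/\{2-(4/5)^d\}$ for the product Epanechnikov kernel, which is $5/3$ when $d=1$. For example, take the random coefficient model $Y=X\{\beta(Z)+\xi\}$ with $X,Z,\xi$ independent, $X$ uniform on $[0,1]$, and $\xi$ bounded, centred and nondegenerate. Here $\rho=EX^4/(EX^2)^2=9/5$. So GCV with the Epanechnikov kernel is not uniformly consistent in any dimension, however smooth $\beta$ is.

Two lines of earlier work are close to ours. The first concerns bandwidths of order $\log n/n$. For the Nadaraya–Watson estimator, the necessity of $nh/\log n\to\infty$ is due to Collomb (1979). Deheuvels and Mason (1992) and Maumy and Varron (2010) proved laws of the type of Erdős and Rényi (1970) for local empirical sums. Steps 2 and 3 below follow their method. We add uniformity in the bandwidth, the invertibility threshold, and the limit for the least squares estimator.

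The second line concerns penalized criteria. Andrews (1991) showed that GCV is generally not asymptotically optimal under heteroskedasticity. Arlot (2010) showed for regressograms that penalties based on dimension are then suboptimal and can overfit. The quantity $2K(0)-\int K^2$ is the kernel form of the minimal penalty $2\operatorname{tr}H-\operatorname{tr}H^\top H$ of Arlot and Bach (2009), who treat fixed designs and homoskedastic noise, following Birgé and Massart (2007). That idea suggests where the threshold lies. Proving (1.5) requires an almost sure expansion of $G_n$ down to bandwidths at which some local fits are singular, under (1.1) alone, which does not centre $\varepsilon$ given $X$. To our knowledge, (1.5) is new.

## 2 Theoretical Framework

Let $J$ be a compact cube that contains $I$ in its interior. We use the following conditions.

**Assumption (K)** The kernel integrates to one and vanishes outside a compact convex set $\mathcal B\subset[-1/2,1/2]^d$ that has the origin in its interior. It is Lipschitz on $\mathcal B$ and positive in the interior of $\mathcal B$.

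**Assumption (D)** The variables $X$ and $\varepsilon$ are bounded on $\{Z\in J\}$, and $\tau>0$. On $J$, the vector $Z$ has a continuous positive density $f$, the function $\beta$ is Lipschitz, $M(z)$ is positive definite, and the conditional law $P_z$ of $(X,\varepsilon)$ given $Z=z$ is continuous in total variation.

**Assumption (P)** The penalty $\Xi_N:[0,1]\to[0,\infty]$ satisfies $\Xi_N(u)=1+\gamma u+O(u^2+1/N)$ uniformly in $u\le1/4$ for large $N$, where $\gamma\ge2$. The bandwidth $\hat h_n$ is any point of $[a_n,b_n]$ at which $G_n$ is within $1/n$ of its infimum over that interval, with $0\cdot\infty=\infty$. Here $a_n>0$, $b_n\to0$ and $n^{d/(d+4)}b_n\to\infty$.

Discrete regressors and an intercept are allowed. The three criteria above have $\gamma=2$. Write $K_0=K(0)$ and $\kappa=\int K^2$, and define in general
$$\rho^*=\frac{\gamma K_0}{(2K_0-\kappa)_+}\in(1,\infty].$$
This is finite whenever $K\le K_0$, since then $\kappa\le K_0$.

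We write $E_z$ for expectation under $P_z$ and call $z-h^{1/d}\mathcal B$ the *window* at $z$. The letter $C$ denotes a deterministic constant that may change from line to line. Our tools are the following standard results.

**Theorem 1** (Gärtner–Ellis; Dembo and Zeitouni, 1998, Theorem 2.3.6) *Let $V_n$ be random vectors in a Euclidean space and let $s_n\to\infty$. Suppose that $s_n^{-1}\log Ee^{s_n\langle\xi,V_n\rangle}\to\Lambda(\xi)$ for all $\xi$, with $\Lambda$ finite and differentiable. Put $\Lambda^*(v)=\sup_\xi\{\langle\xi,v\rangle-\Lambda(\xi)\}$. Then for every open set $O$,*
$$\liminf_{n\to\infty} s_n^{-1}\log P(V_n\in O)\ge-\inf_O\Lambda^*.$$

**Lemma 2.1**

*(a) (Chernoff) A sum of independent $[0,C]$-valued variables with total mean at most $\mu$ exceeds $x>0$ with probability at most $(e\mu/x)^{x/C}$.*

*(b) (Bernstein) Consider a sum of independent centred variables bounded by $C$, with total variance at most $Ck$. For $0<x\le1$, its absolute value exceeds $kx$ with probability at most $2e^{-kx^2/(3C)}$.*

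*(c) Let $F$ be a function of $n$ independent observations, and let $F^{(j)}$ be its value when the $j$th is replaced by an independent copy. For $m\ge2$,*
$$\|F-EF\|_{L^m}\le C_m\sqrt n\,\max_j\|F-F^{(j)}\|_{L^m}.$$

Part (c) follows from the martingale inequality of Burkholder (1973) and Minkowski's inequality, because the $j$th Doob martingale difference of $F$ is a conditional expectation of $F-F^{(j)}$.

## 3 Main Results

Each theorem below is stated after the argument that proves it.

### 3.1 The estimator at the lower endpoint

Assume (K) and (D). Fix $c>0$, put $a_n=c\log n/n$, and let $a_n\le b_n\to0$. Define
$$\frac1{c_*}=|\mathcal B|\inf_{z\in I,\ |\omega|=1}f(z)P_z(\omega^\top X\ne0).\tag{3.1}$$
The infimum is positive because $X$ is bounded and $M$ is uniformly positive definite. Define also
$$\begin{gathered}\psi_z(t)=f(z)\sup_{u\in\mathbb R^p}\int\Big(1-E_ze^{K(s)\,u^\top X(\varepsilon-X^\top t)}\Big)ds,\\ \mathcal E_c=\{t\in\mathbb R^p:c\,\psi_z(t)\le1\text{ for some }z\in I\},\qquad L(c)=\sup_{t\in\mathcal E_c}|t|.\end{gathered}\tag{3.2}$$

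Regard $W=(XX^\top,X\varepsilon)$ as a point of the Euclidean space of pairs formed by a symmetric matrix and a vector. Set
$$V_{n,h}(z)=(S_h(z),T_h(z))=\frac1{nh}\sum_{i=1}^nW_iK\Big(\frac{z-Z_i}{h^{1/d}}\Big),\qquad\Lambda_z(\xi)=f(z)\int\big(E_ze^{K(s)\langle\xi,W\rangle}-1\big)ds.$$
The function $\Lambda_z(\xi)$ is jointly continuous, and it is smooth and convex in $\xi$. Its conjugate $\Lambda_z^*$ is nonnegative and jointly lower semicontinuous, and satisfies $\Lambda_z^*(v)\ge|v|-C$. It vanishes only at $\nabla\Lambda_z(0)=(f(z)M(z),0)$. Hence
$$\mathcal C_c=\{(z,v):z\in I,\ c\Lambda_z^*(v)\le1\}$$
is compact. We first show that it is the limit set of the points $(z,V_{n,h}(z))$.

*Step 1: discretization.* Fix $\delta>0$ and a small $\zeta>0$. A *node* is a triple $(m,g,y)$ in which:

- $m=\lceil(1+\zeta)^j\rceil$ and $g=(1+\zeta)^{-l}$ for integers $j,l$;
- $mg\ge(c/2)\log m$ and $I+g^{1/d}[-1,1]^d\subset J$;
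- $y$ belongs to a fixed $\zeta g^{1/d}$-net of $I$ with $O(1/g)$ points.

There are $O(m)$ nodes for each $m$. Say that $(n,h,z)$ is *near* the node if $n\le m\le(1+2\zeta)n$, $|h/g-1|\le2\zeta$ and $|z-y|\le\zeta g^{1/d}$.

Put $s_i=(y-Z_i)/g^{1/d}$. Let $w(s)=\sup_{|s'-s|\le C\zeta}|K(s')-K(s)|$ on $[-1,1]^d$, and $w=0$ elsewhere. By (K), $\int w\le C\zeta$. For every triple near the node,
$$|nhV_{n,h}(z)-mgV_{m,g}(y)|\le C\sum_{i\le m}w(s_i)+C\sum_{m/(1+2\zeta)<i\le m}1\{s_i\in[-1,1]^d\}.$$
For large $m$, the right side has mean at most $C\zeta mg$. By Lemma 2.1(a), it exceeds $\delta mg$ with probability at most $(C\zeta/\delta)^{\delta mg/C}$. This is at most $m^{-3}$ when $\zeta$ is small enough. Likewise $P(|V_{m,g}(y)|>C_1)\le m^{-3}$ for some $C_1$ that does not depend on $\zeta$ or $\delta$. So for small $\zeta$, the Borel–Cantelli lemma gives, a.s. for large $n$,
$$|V_{m,g}(y)|\le C_1,\qquad|V_{n,h}(z)-V_{m,g}(y)|\le3\delta\tag{3.3}$$
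whenever $(n,h,z)$ is near $(m,g,y)$.

If $h_n/a_n\to1$, then $(n,h_n,z)$ and $(n,a_n,z)$ are eventually near a common node. Therefore, a.s., for all such sequences,
$$\|V_{n,h_n}-V_{n,a_n}\|_I\to0.\tag{3.4}$$

*Step 2: outer bound.* Consider the compact set of points $(z,v)$ with $z\in I$, $|v|\le C_1$ and distance at least $\delta$ from $\mathcal C_c$. By compactness, there are $\alpha>0$ and finitely many $\xi_l$ such that each of these points satisfies, for some $l$,
$$c\{\langle\xi_l,v\rangle-\Lambda_z(\xi_l)\}\ge1+2\alpha.\tag{3.5}$$

Assign to each $(n,h,z)$ with $a_n\le h\le b_n$ a nearby node, by rounding $n$ and $h$ upwards. These nodes have $mg\ge c\log m-c$, and $g\to0$ uniformly as $m\to\infty$. Since $\log(1+x)\le x$, uniformly over them,
$$\log E\exp\{mg\langle\xi_l,V_{m,g}(y)\rangle\}\le mg\{\Lambda_y(\xi_l)+o(1)\}.$$
By Markov's inequality, $(y,V_{m,g}(y))$ satisfies (3.5) with probability $O(m^{-1-\alpha})$. These bounds are summable over the nodes, because $m$ grows geometrically. Together with (3.3), and since $\delta$ is arbitrary, this gives
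$$\sup_{a_n\le h\le b_n}\ \sup_{z\in I}\ \operatorname{dist}\big((z,V_{n,h}(z)),\mathcal C_c\big)\to0\quad\text{a.s.}\tag{3.6}$$

*Step 3: inner bound.* Let $z_0\in I$ and $c\Lambda^*_{z_0}(v_0)<1$. Choose $n^{1-o(1)}$ points of $I$ within distance $1/\log n$ of $z_0$ whose windows at bandwidth $a_n$ are disjoint.

Replace the sample size by a Poisson variable with mean $n$, keeping the normalization $na_n$. The values of $V_{n,a_n}$ at the chosen points become independent. Along any sequence of these points, Theorem 1 applies with $s_n=na_n$ and $\Lambda=\Lambda_{z_0}$. Thus, for some $\alpha>0$ and large $n$, each value lies within $\delta$ of $v_0$ with probability at least $n^{-1+2\alpha}$. The probability that none does is at most $\exp(-n^\alpha)$.

The Poisson variable equals $n$ with probability at least $1/(e\sqrt n)$. So for the original sample the bound is $e\sqrt n\exp(-n^\alpha)$, which is summable. By convexity of $\Lambda_z^*$, such points $(z_0,v_0)$ are dense in $\mathcal C_c$. Compactness now gives
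$$\sup_{x\in\mathcal C_c}\ \inf_{z\in I}\ |x-(z,V_{n,a_n}(z))|\to0\quad\text{a.s.}\tag{3.7}$$

*Step 4: the case $c<c_*$.* Choose $z_0\in I$ and a unit vector $\omega$ with
$$\chi:=c|\mathcal B|f(z_0)P_{z_0}(\omega^\top X\ne0)<1.$$
In the Poisson sample, each window of Step 3 contains no observation with $\omega^\top X\ne0$ with probability $n^{-\chi+o(1)}$. This uses continuity in total variation. As in Step 3, a.s. such a window exists in the original sample for all large $n$. Windows at a given $z$ are nested, so at that point $S_h(z)\omega=0$ for all $h\le a_n$.

*Step 5: the case $c>c_*$.* Suppose that $\omega^\top S\omega\le0$ for some unit vector $\omega$. Take $\xi=(-x\omega\omega^\top,0)$ and let $x\to\infty$. This gives
$$\Lambda_z^*(S,T)\ge|\mathcal B|f(z)P_z(\omega^\top X\ne0)>1/c.$$
So $S$ is positive definite throughout $\mathcal C_c$, and $(z,S,T)\mapsto S^{-1}T$ is uniformly continuous on a neighbourhood of $\mathcal C_c$. While $(z,V_{n,h}(z))$ lies in a small such neighbourhood, the normal equations give
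$$\hat\beta_h(z)-\beta(z)=S_h(z)^{-1}T_h(z)+O(h^{1/d}).\tag{3.8}$$

To identify the image of $\mathcal C_c$, fix $z$ and $t$, and let $\phi(y)=\min\{\Lambda_z^*(S,T):T-St=y\}$. This function is convex and has compact sublevel sets. Its conjugate is
$$\phi^*(u)=f(z)\int\big(E_ze^{K(s)u^\top X(\varepsilon-X^\top t)}-1\big)ds.$$
Hence $\phi(0)=\sup_u\{-\phi^*(u)\}=\psi_z(t)$, and the image is $\mathcal E_c$.

Since $\tau>0$, there are $z\in I$ and $u$ with $E_z(u^\top X\varepsilon)^2>0$. For $x>0$, the point $(S,T)=\nabla\Lambda_z((0,xu))$ has $u^\top T>0$, and $\Lambda_z^*(S,T)\to0$ as $x\downarrow0$. Thus $L(c)>0$. As $c\to\infty$, the compact sets $\mathcal C_c$ decrease to $\{(z,f(z)M(z),0):z\in I\}$, so $L(c)\to0$.

Combining (3.4) and (3.6)–(3.8) gives part (a) of the next theorem. Part (b) follows from (3.4), (3.7), (3.8) and the inclusion $\mathcal C_{c'}\subset\mathcal C_{c_*}$ for $c'>c_*$. Part (c) is Step 4.

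**Theorem 2** *Let Assumptions (K) and (D) hold, let $c>0$, and let $c\log n/n\le b_n\to0$. Let $h_n$ be any bandwidth sequence, possibly data-dependent, with $nh_n/\log n\to c$ a.s.*

*(a) If $c>c_*$, then $\mathcal E_c$ is compact, and both*
$$\{\hat\beta_h(z)-\beta(z):z\in I,\ c\log n/n\le h\le b_n\}\quad\text{and}\quad\{\hat\beta_{h_n}(z)-\beta(z):z\in I\}$$
*converge a.s. to $\mathcal E_c$ in Hausdorff distance. In particular, a.s.,*
$$\lim_{n\to\infty}\ \sup_{c\log n/n\le h\le b_n}\|\hat\beta_h-\beta\|_I=\lim_{n\to\infty}\|\hat\beta_{h_n}-\beta\|_I=L(c)\in(0,\infty).$$
*Also, $L(c)\to0$ as $c\to\infty$.*

*(b) If $c=c_*$, then $\liminf_n\|\hat\beta_{h_n}-\beta\|_I\ge\sup_{c'>c_*}L(c')>0$ a.s.*

*(c) If $c<c_*$, then a.s. for all large $n$ there is a $z\in I$ at which the matrix in (1.2) is singular for every $h\le c\log n/n$.*

### 3.2 A uniform in bandwidth expansion of the criterion

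Assume (K), (D) and (P). Throughout, $k=nh$ and $1/n\le h\le b_n$. The symbol $\theta$ denotes any quantity bounded in absolute value by $Ck^{-1/2}+o(1)$, where $o(1)\to0$ uniformly in $h$ as $n\to\infty$ (a.s., if it is random). Let
$$\bar S(z)=ES_h(z),\qquad\beta_h(z)=\bar S(z)^{-1}\frac1hE\Big[XYK\Big(\frac{z-Z}{h^{1/d}}\Big)\Big],$$
$$\Delta_h=\beta_h-\beta,\qquad\Phi(h)=\int_I\Delta_h^\top M\Delta_h\,f\,dz.$$
Then $\bar S=fM+o(1)$ uniformly on $I$, and $\|\Delta_h\|_I\le Ch^{1/d}$.

For $Z_i\in I$, put $K_{ij}=K((Z_i-Z_j)/h^{1/d})$ and $\hat\varepsilon_i=Y_i-\hat Y_i$. Let $\nu_i\ge1$ be the number of observations in the window at $Z_i$. The least squares fit is at least as good as the zero fit, so $K_0\hat\varepsilon_i^2\le\sum_jK_{ij}Y_j^2$. Thus, even for singular fits,
$$\hat\varepsilon_i^2\le C\nu_i,\qquad0\le H_{ii}\le1.\tag{3.9}$$

Introduce the leave-one-out sums
$$S_i=\frac1k\sum_{j\ne i}K_{ij}X_jX_j^\top,\qquad Q_i=\frac1k\sum_{j\ne i}K_{ij}X_j\{Y_j-X_j^\top\beta_h(Z_i)\},$$
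and set $\ell_i=|S_i-\bar S(Z_i)|+|Q_i|$. Given $Z_i$, the summands of $Q_i$ are independent and centred. Lemma 2.1(b) and a direct fourth moment calculation give
$$P(\ell_i>x\mid Z_i)\le Ce^{-kx^2/C}\quad(0<x\le1),\qquad E[\ell_i^4\mid Z_i]\le Ck^{-2}.\tag{3.10}$$
Choose $\lambda\in(0,1)$ such that the eigenvalues of $fM$ exceed $4\lambda$ on $I$. Call $i$ *regular* if $\ell_i\le\lambda$. We shall control
$$R_n(h)=\frac1n\sum_{Z_i\in I}(\hat\varepsilon_i^2-\varepsilon_i^2),\qquad U_n(h)=\frac1n\sum_{Z_i\in I}H_{ii},\qquad A_n(h)=\frac1n\sum_{Z_i\in I}\nu_i1\{\ell_i>\lambda\}.$$

*Step 6: means.* By (3.10) and the Cauchy–Schwarz inequality, $EA_n\le Cke^{-k/C}=\theta/k$. By (3.9), the irregular indices therefore contribute $\theta/k$ to $ER_n$ and $EU_n$.

For regular $i$, let $t_i=\Delta_h(Z_i)+S_i^{-1}Q_i$ be the error of the leave-one-out estimator. Let $q_i=K_0X_i^\top S_i^{-1}X_i/k$. The Sherman–Morrison formula gives
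$$\hat\varepsilon_i=\frac{\varepsilon_i-X_i^\top t_i}{1+q_i},\qquad H_{ii}=\frac{q_i}{1+q_i}.$$
Since $|t_i|\le C$ and $0\le q_i\le C/k$,
$$\hat\varepsilon_i^2-\varepsilon_i^2=-2\varepsilon_iX_i^\top t_i+(X_i^\top t_i)^2-2q_i\varepsilon_i^2+O(|t_i|/k+k^{-2}).$$

Condition on $Z_i=z$. Both $t_i$ and the event $\{i\text{ regular}\}$ are then independent of $(X_i,\varepsilon_i)$. On that event, the first term has mean zero by (1.1), and the second has the same mean as $t_i^\top M(z)t_i$. The remainder has mean $\theta/k$.

With $\Omega(z)=E_z[\varepsilon^2XX^\top]$, we have $kE[Q_iQ_i^\top]=\kappa f\Omega+o(1)$. On the regular event, $S_i^{-1}=\bar S^{-1}+O(\ell_i)$. Hence (3.10) and $EQ_i=0$ give $E[S_i^{-1}Q_i;\,i\text{ regular}]=O(1/k)$, and
$$\begin{aligned}E[t_i^\top Mt_i;\ i\text{ regular}]&=\Delta_h^\top M\Delta_h+\frac{\kappa\operatorname{tr}(M^{-1}\Omega)+\theta}{kf},\\ E[q_i\varepsilon_i^2;\ i\text{ regular}]&=\frac{K_0\operatorname{tr}(M^{-1}\Omega)+\theta}{kf},\\ E[H_{ii};\ i\text{ regular}]&=\frac{K_0p+\theta}{kf}.\end{aligned}$$
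These hold uniformly in $z\in I$, with all functions evaluated at $z$. Integrating against $f(z)\,dz$ over $I$ yields
$$ER_n(h)=\Phi(h)-\frac{(2K_0-\kappa)\tau+\theta}k,\qquad EU_n(h)=\frac{K_0p|I|+\theta}k.\tag{3.11}$$

*Step 7: fluctuations.* Restrict $h$ for now to the grid of integer multiples of $n^{-6}$.

Suppose first that $k\le n^{1/10}$, and replace one observation by an independent copy. Consider the cubes of side $h^{1/d}$ that lie in $J$ and are centred at one of the $n+1$ points involved. Let $\bar\nu$ be the largest number of points in such a cube. By Lemma 2.1(a) and a union bound, $\|\bar\nu\|_{L^m}\le C_mn^{1/10}$ for every $m$.

The replacement changes at most $2\bar\nu$ summands of $nR_n$, $nU_n$ or $nA_n$, each by at most $C\bar\nu$. By Lemma 2.1(c), each of $R_n,U_n,A_n$ differs from its mean by $O(n^{-3/10})$ in every $L^m$. Take $m$ large and apply Markov's inequality and the Borel–Cantelli lemma. Then, a.s. and uniformly on this part of the grid, the three differences are $O(n^{-1/4})=o(1/k)$.

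Now let $k>n^{1/10}$. Fix $0<\alpha<1/20$ and put $x=n^\alpha k^{-1/2}$. Call an event *negligible* if its probability is smaller than every power of $1/n$, uniformly in $h$. By (3.10), $\max_i\ell_i\le x$ outside a negligible event. So, a.s. for large $n$ and uniformly on this part of the grid, $A_n=0$ and
$$kU_n=\frac{K_0}n\sum_{Z_i\in I}\frac{X_i^\top M(Z_i)^{-1}X_i}{f(Z_i)}+o(1)=K_0p|I|+o(1).$$

For $R_n$ we need a finer bound on the influence of one observation. Let $\hat\beta_h^{-j}$ be the estimator with observation $j$ deleted. Adding or deleting a summand changes $S_i$ and $Q_i$ by $O(1/k)$. Thus, when $\max_i\ell_i\le x$, both $\hat\beta_h(Z_i)$ and $\hat\beta_h^{-j}(Z_i)$ equal $\beta_h(Z_i)+O(x)$. Moreover, for $i\ne j$,
$$\begin{aligned}\hat\beta_h(Z_i)-\hat\beta_h^{-j}(Z_i)&=\frac{K_{ij}}kS_h(Z_i)^{-1}X_j\{Y_j-X_j^\top\hat\beta_h^{-j}(Z_i)\}\\&=\frac{K_{ij}}k\{g_j(Z_i)+O(x)\},\end{aligned}$$
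where $g_j(z)=\bar S(z)^{-1}X_j\{Y_j-X_j^\top\beta_h(z)\}$. Also $\sum_{Z_i\in I}K_{ij}\le Ck$ outside a negligible event. So deleting observation $j$, including its own summand, changes $nR_n$ by
$$\frac2k\sum_{i\ne j,\ Z_i\in I}K_{ij}\,\varepsilon_iX_i^\top g_j(Z_i)+O(x+\|\Delta_h\|_I).$$

Given observation $j$, the terms of this sum are independent and bounded, and they are centred by (1.1). Their total variance is $O(k)$. By Lemma 2.1(b), the whole change is $O(x+\|\Delta_h\|_I)$ outside a negligible event. Since $|nR_n|\le Cn^2$ always, the same bound holds in every $L^m$. A replacement is a deletion followed by an insertion, so Lemma 2.1(c) applies. As before, a.s. and uniformly on this part of the grid,
$$R_n-ER_n=O\big(n^{2\alpha-1/2}\{k^{-1/2}+\|\Delta_h\|_I\}\big).$$

*Step 8: between grid points.* For $Z_i\in I$, consider the bandwidth at which $Z_j$ enters the window at $Z_i$. Given either of the two points, this bandwidth lies in a specified grid cell with probability $O(n^{-6})$. The probability that two different unordered pairs have an entry in a common cell is therefore $O(n^4\cdot n^6\cdot n^{-12})=O(n^{-2})$. So a.s., for large $n$, at most one pair has an entry in each cell.

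Within a cell, all other weights vary by $O(n^{-5})$. Suppose that $i$ is regular at the left endpoint. Its normal equations are then well conditioned, so $\hat\varepsilon_i^2$ and $H_{ii}$ vary by $O(n^{-4})$. For the two indices of the entering pair, the bound is $O(1/k)$ instead; the new observation can only increase the Gram matrix. Irregular indices are covered by (3.9).

Hence $R_n$ and $U_n$ vary over the cell by $O(A_n+1/(nk))=\theta/k$, with $A_n$ evaluated at the left endpoint. By (K), $\Phi(h)$ and $\|\Delta_h\|_I$ vary by $O(n^{-5})$. The expansions of $R_n$ and $U_n$ from Steps 6 and 7 thus hold for all $h\in[1/n,b_n]$.

Finally, let $s_n^2=N^{-1}\sum_{Z_i\in I}\varepsilon_i^2$, which tends to $\sigma^2$ a.s. Put
$$D_n(h)=\frac Nn\{G_n(h)-s_n^2\}.$$
We have $G_n=(s_n^2+nR_n/N)\,\Xi_N(nU_n/N)$. So for $k$ above a constant, (P) gives
$$D_n=R_n\{1+O(1/k)\}+\gamma s_n^2U_n+O(k^{-2}+1/n).$$
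Substituting the expansions proves the following lemma.

**Lemma 3.1** *Let Assumptions (K), (D) and (P) hold. There is a constant $k_0$ such that, for every $\alpha>0$, a.s. and uniformly in $k_0/n\le h\le b_n$,*
$$D_n(h)=\Phi(h)+\frac{\Gamma+\theta}{k}+O\big(n^{\alpha-1/2}\{k^{-1/2}+\|\Delta_h\|_I\}\big),\qquad\Gamma=\tau\Big(\frac{\gamma K_0}\rho-2K_0+\kappa\Big).$$
*The constant $\Gamma$ has the sign of $\rho^*-\rho$.*

### 3.3 The selected bandwidth

Put $\eta=1/(d+4)$. Then $n^{\eta-1}\le b_n$ for large $n$, and $\Phi(h)\le Ch^{2/d}=o(1/k)$ when $k\le n^\eta$. Lemma 3.1 with $\alpha=1/4$ gives, a.s. for large $n$,
$$kD_n(h)=\Gamma+\theta\quad(k_0\le k\le n^\eta),\qquad D_n(h)\ge-Cn^{-\eta}\quad(k\ge n^\eta).\tag{3.12}$$
The bandwidth $\hat h_n$ minimizes $D_n$ to within $1/n$. All the gaps found below are of larger order than $1/n$.

Suppose first that
$$na_n\to\infty\qquad\text{and}\qquad na_n=n^{o(1)},\tag{3.13}$$
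as holds for $a_n=c\log n/n$.

If $\Gamma>0$, then by (3.12) the bandwidth $n^{\eta-1}$ beats every $h\in[a_n,n^{\eta/2-1}]$. So $n\hat h_n\ge n^{\eta/2}$ eventually. Theorem 2(a), with $c\to\infty$, gives consistency.

If $\Gamma<0$, then $na_nD_n(a_n)\to\Gamma$. For each $\delta>0$, (3.12) also gives
$$\liminf_{n\to\infty}\ \inf_{(1+\delta)a_n\le h\le b_n}na_nD_n(h)\ge\frac{\Gamma}{1+\delta}>\Gamma.$$
Hence $\hat h_n/a_n\to1$.

Next let $na_n$ be bounded and $\Gamma<0$. Choose $k_1\ge\max(k_0,\sup_nna_n)$ such that eventually $|\theta|\le|\Gamma|/4$ for $k\ge k_1$. Then $D_n(k_1/n)\le3\Gamma/(4k_1)$, whereas $D_n(h)\ge5\Gamma/(8k_1)$ for $k\ge2k_1$. So $n\hat h_n\le2k_1$ eventually, and Theorem 2(c) applies.

We can also find the selected bandwidth below the threshold. Suppose that
$$h^{-2/d}\Delta_h\to\Delta\ \text{ uniformly on }I\text{ as }h\to0,\qquad\Phi_0=\int_I\Delta^\top M\Delta f\,dz>0.\tag{3.14}$$
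By Taylor's formula, the limit exists if $K$ is even, $\beta\in C^2$ and $fM\in C^1$. Let $h_n^0\asymp n^{-d/(d+4)}$ be the usual optimal bandwidth, the minimizer of $\Phi_0h^{4/d}+\kappa\tau/(nh)$.

Put $\mu(h)=h^{4/d}+1/k$. Since $n\mu(h)\ge n^{1/5}$, Lemma 3.1 with $\alpha=1/20$ shows that under (3.13), uniformly on $[a_n,b_n]$,
$$D_n(h)=\Phi_0h^{4/d}+\frac{\Gamma}{nh}+o(\mu(h)).$$
For $\Gamma>0$, it follows that $\hat h_n/h_n^0\to\{\Gamma/(\kappa\tau)\}^{d/(d+4)}$. For $\Gamma\le0$ and any $\delta>0$, the bandwidth $\delta h_n^0$ eventually beats every $h\ge2\delta h_n^0$, so the ratio tends to zero. This proves our main theorem.

**Theorem 3** *Let Assumptions (K), (D) and (P) hold. The following statements hold almost surely.*

*(a) If $\rho<\rho^*$ and (3.13) holds, then $\|\hat\beta_{\hat h_n}-\beta\|_I\to0$.*

*(b) If $\rho>\rho^*$ and (3.13) holds, then $\hat h_n/a_n\to1$. When $a_n=c\log n/n$, the error $\|\hat\beta_{\hat h_n}-\beta\|_I$ tends to $L(c)>0$ if $c>c_*$, has a positive lower limit if $c=c_*$, and is eventually infinite if $c<c_*$.*

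*(c) If $\rho>\rho^*$ and $na_n$ is bounded, then $n\hat h_n$ is bounded, and the error is eventually infinite.*

*(d) If (3.13) and (3.14) hold, then for every value of $\rho$,*
$$\frac{\hat h_n}{h_n^0}\to\Big\{1+\frac{K_0}\kappa\Big(\frac\gamma\rho-2\Big)\Big\}_+^{d/(d+4)}.$$

Theorem 3 does not decide consistency for a single model with $\rho=\rho^*$. It does determine exactly how much heteroskedasticity the selectors tolerate. Write $v=E[\varepsilon^2\mid X,Z]$. Say that a model has *variance ratio at most $r$* if $v_0\le v\le rv_0$ a.s. on $\{Z\in I\}$, for some $v_0>0$.

In such a model, $\tau\le rv_0p|I|$ and $\sigma^2\ge v_0$. Equality in the second bound forces $v=v_0$ a.s. on $\{Z\in I\}$. Hence $\rho<r$ or $\rho=1$. It follows that $r\le\rho^*$ implies $\rho<\rho^*$.

For the converse, take independent bounded $\tilde X\in\mathbb R^p$ and $\xi\in\mathbb R$, with $E\tilde X\tilde X^\top$ the identity, $E\xi=0$ and $E\xi^2=1$. Independently of $Z$, let $(X,\varepsilon)$ be distributed as $(\tilde X,\xi)$ with probability $1-\pi$ and as $(\tilde X/\pi,\sqrt r\,\xi)$ with probability $\pi$. This model has $E[\varepsilon\mid X,Z]=0$ and variance ratio at most $r$. Its index is
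$$\rho=\frac{1-\pi+r/\pi}{(1-\pi+1/\pi)(1-\pi+\pi r)}\to r\qquad\text{as }\pi\downarrow0.$$
So every $r>\rho^*$ admits a model with $\rho>\rho^*$.

For GCV with a uniform kernel, $\rho^*=2$, and the search can be extended down to $h=1/n$. Suppose that $E[\varepsilon\mid X,Z]=0$ and that the variance ratio is at most $2$. Then $\Gamma>0$, so (3.12) excludes $k_1\le k\le n^{\eta/2}$ for some constant $k_1$. It remains to exclude $1\le k\le k_1$.

In this range, Step 7 shows that the two averages in (1.4) equal $E[\hat\varepsilon_1^2\mid Z_1\in I]+o(1)$ and $E[H_{11}\mid Z_1\in I]+o(1)$ on the grid. By Step 8, at most two summands change within a cell, since the weights are now constant. By (3.9) and the bound on $\bar\nu$, these changes are uniformly $o(n)$.

Condition on $Z_1=z\in I$ and $\nu_1=\nu$. All moments of $\nu_1$ are bounded. So by (D), at a cost of $o(1)$ in both means, we may take $\beta$ constant on the window and the $\nu$ pairs $(X_j,\varepsilon_j)$ in it i.i.d. with law $P_z$. Let $\Pi$ be the orthogonal projection of $\mathbb R^\nu$ onto the span of the regressors, so that $H_{11}=\Pi_{11}$. Let $v_j=E_z[\varepsilon_j^2\mid X_j]$. Exchangeability gives
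$$E\hat\varepsilon_1^2=\frac1\nu E\big|(\mathrm{Id}-\Pi)(\varepsilon_1,\dots,\varepsilon_\nu)^\top\big|^2=\frac1\nu E\sum_jv_j(1-\Pi_{jj})=E[v_1(1-\Pi_{11})].$$

Now average over $z$ and $\nu$, and put $a=E[v_1(1-\Pi_{11})]$ and $u=E\Pi_{11}$. Then $a\ge v_0(1-u)$, and
$$\sigma^2=a+E[v_1\Pi_{11}]\le a+2v_0u\le a\,\frac{1+u}{1-u}.$$
Given $z$ and $\nu$, the mean of $\Pi_{11}$ is $E[\operatorname{rank}\Pi]/\nu$, which lies between $P_z(X\ne0)/\nu$ and $\min(1,p/\nu)$. So $u$ stays away from $0$ and $1$ when $1\le k\le k_1$. Uniformly in this range,
$$G_n(h)=\frac a{(1-u)^2}+o(1)\ge\frac{\sigma^2}{1-u^2}+o(1).$$
Since $G_n(n^{\eta-1})\to\sigma^2$, these bandwidths are eventually not selected. Thus $n\hat h_n\ge n^{\eta/2}$ eventually, and consistency follows as before. Together with Theorem 3(a)–(c), this proves the following corollary.

**Corollary 3.2** *Let Assumptions (K) and (P) hold, and fix $p$, $d$ and $r\ge1$.*

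*(a) Let $a_n=c\log n/n$ with $c>0$. Then $\|\hat\beta_{\hat h_n}-\beta\|_I\to0$ a.s. in every model that satisfies (D) and has variance ratio at most $r$ if and only if $r\le\rho^*$.*

*(b) Let $K$ be constant on $\mathcal B$, let $\Xi_N(u)=(1-u)^{-2}$, and let $a_n=1/n$. Then the same convergence holds in every model that satisfies (D), has $E[\varepsilon\mid X,Z]=0$ and has variance ratio at most $r$ if and only if $r\le2$.*

For a kernel that peaks at the origin, $\rho^*$ is finite for every $\gamma$. Inflating the penalty by a fixed factor therefore raises the threshold but never removes it. Leave-one-out cross-validation corrects each residual by its own leverage. It is not of the form (1.4), and these negative results do not apply to it.
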